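# H-Shapley: Dimension-Free Model Interpretation for Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many model evaluations are needed to obtain the Shapley values of all $d$ features of a classifier on graph-structured data. Chen, Song, Wainwright and Jordan showed that if distant features have absolute conditional mutual information at most $\varepsilon$, then a number of evaluations linear in $d$ gives expected error $4\varepsilon$ for every feature. Under the same condition, we obtain error $16\varepsilon$ from a number of evaluations that does not depend on $d$. For a fixed neighborhood size and number of labels, this number is $O(\log^3(1/\varepsilon))$. When $\varepsilon=0$, we compute all the values exactly and deterministically from $O(\log d)$ evaluations, which is optimal. We also show that error below a small constant multiple of $\varepsilon$ requires nearly $\min\{d,\varepsilon^{-2}\}$ evaluations.

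## 1 Introduction

A common way to explain a black-box prediction is to divide it among the input features by the Shapley value [16]. The definition refers to all $2^d$ subsets of features, and each subset costs a model evaluation. It is therefore natural to ask how much structure in the data can save.

Chen, Song, Wainwright and Jordan [2] considered features placed on a graph. They assumed that each feature is within $\varepsilon$ of being independent of the features outside a local set, both with and without conditioning on the label. Their main theorem bounds the expected error of a local estimate, L-Shapley, by $4\varepsilon$. Since L-Shapley visits every neighborhood, its cost is linear in $d$.

In this paper, we show that their condition allows the factor $d$ to be removed. Our estimate is called *H-Shapley*, where "H" stands for "hashed." For a fixed neighborhood size and number of labels, the guarantees compare as follows.

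| Method | Evaluations for all $d$ features | Expected error of each feature |
|---|---|---|
| L-Shapley [2] | $\Theta(d)$ | $4\varepsilon$ |
| Theorem 1(a) | $O(\log^3(1/\varepsilon))$ | $16\varepsilon$ |
| Theorem 1(b) | $O(\log(1/\varepsilon))$ | $O(\varepsilon\log(1/\varepsilon))$ |
| Theorem 2, for $\varepsilon=0$ | $O(\log d)$ | $0$ |

The cost in the last row is optimal, and so is the cost in the third row when $d\ge1/\varepsilon$.

Section 2 fixes the setting, and Section 3 defines the estimate. Section 4 states the upper and lower bounds and compares them with earlier work. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background and preliminaries

### 2.1 Importance scores and Shapley values

A model is a joint law $P$ of features $X=(X_1,\dots,X_d)$ and a label $Y\in[q]$, where $d,q\ge2$. The features may be discrete or have a joint density, and we write sums in both cases.

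At an instance $x$, an *evaluation* of the set $A\subseteq[d]$ returns the probability vector
$$p_A=P(Y=\cdot\mid X_A=x_A).$$
We take $p_A$ to be uniform if $P(x_A)=0$. Operations on vectors are coordinatewise, and logarithms are natural unless marked otherwise.

The importance score of [2] is $v_x(A)=\langle p_{[d]},\log p_A\rangle$. If $B$ is the set of predecessors of $i$ in a uniformly random ordering of $[d]$, the Shapley value is
$$\phi_x(i)=\mathbb E_B\,[v_x(B\cup\{i\})-v_x(B)].$$

### 2.2 The locality condition

Fix a graph on $[d]$ and a radius $k$. Let $N_i$ be the set of nodes within distance $k$ of $i$, and put $b=\max_i|N_i|$. The absolute conditional mutual information is
$$I_a(Z_1;Z_2\mid Z_3)=\mathbb E\left|\log\frac{P(Z_1\mid Z_2,Z_3)}{P(Z_1\mid Z_3)}\right|.$$

We call a model *$\varepsilon$-local* if every feature $i$ has a set $S_i$ with $i\in S_i\subseteq N_i$ such that
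$$I_a(X_i;X_V\mid X_U,Y)\le\varepsilon,\qquad I_a(X_i;X_V\mid X_U)\le\varepsilon\tag{1}$$
for all $U\subseteq S_i\setminus\{i\}$ and $V\subseteq[d]\setminus S_i$. This is the hypothesis of [2, Theorem 1], imposed on each of the $d$ features to be scored. Our algorithms do not need to know the sets $S_i$.

L-Shapley replaces $B$ by $B\cap N_i$. It thus averages over the possible sets $D=N_i\setminus B$ of absent neighbors, with weights
$$\omega(i,D)=\left[|N_i|\binom{|N_i|-1}{|D|-1}\right]^{-1},\qquad i\in D\subseteq N_i.$$

### 2.3 The challenge with going below linear cost

Suppose two variables are independent, and remain so given a binary label. Then one of them is independent of the label, a fact known as weak transitivity [14]. For $q$ labels, the same computation shows that such variables move the posterior in orthogonal directions. At most $q-1$ of them can move it at all, so a search can find them.

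This sparsity fails when $\varepsilon>0$. On the order of $\varepsilon^{-2}$ features can have Shapley values of order $\varepsilon$, as in the proof of Theorem 3(b). Their combined effect can be much larger than the effect we need to detect. Moreover, the score is unbounded and posterior probabilities may be arbitrarily small.

We therefore do not select features by the size of their effect. We ask whether some halfspace of probability vectors reveals their presence in a random mask. Few features can be revealed in this way, whatever the model. The main work is to show that under (1), the others contribute only $O(\varepsilon)$ each.

## 3 Methods

### 3.1 Batches

Color the nodes so that two nodes of the same color are at distance greater than $3k$. A ball of radius $3k$ has at most $b^3$ nodes, so greedy coloring uses at most $b^3$ colors. For each $i$, number the at most $2^{b-1}$ sets $D$ with $i\in D\subseteq N_i$.

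A *batch* consists of all pairs $(i,D)$ with a given color and a given number. Each pair lies in exactly one batch, and there are at most $2^{b-1}b^3$ batches. We write a batch as $(j,D_j)_{j\in\mathcal C}$. Its sets $D_j$ are at distance greater than $k$ from one another. Define
$$W=[d]\setminus\bigcup_{j\in\mathcal C}D_j,\qquad K^1_j=\{j\},\qquad K^2_j=D_j.$$

### 3.2 Hashed Shapley

The method takes an accuracy $\eta\in(0,1/2]$ and a threshold $\gamma\in(0,1/3]$. For a small universal constant $c$ and a large universal constant $C$, set
$$\kappa=\frac c{bq},\qquad \tau=\kappa\eta,\qquad R=\log\frac2\tau,$$
$$n=\lceil16\tau^{-8}\log^2q\rceil,\qquad M=\left\lceil C\gamma^{-2}\big(q\log(q/\gamma)+R\big)\right\rceil .$$
Each batch is processed in three steps.

1. **Hash.** Assign each $j\in\mathcal C$ an independent uniform bucket $h(j)\in[n]$. For $\sigma\in\{\pm1\}^n$ and $\ell\in\{1,2\}$, let
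$$A^\ell(\sigma)=W\cup\bigcup_{j:\ \sigma_{h(j)}=1}K_j^\ell .$$

2. **Screen.** Draw independent uniform vectors $\sigma^{(1)},\dots,\sigma^{(M)}$. For each $\ell$ and each nonempty bucket $a$, compute
$$\widehat\Gamma_a^\ell=\max_{w\in\mathbb R^q}\left|\frac2M\sum_{t=1}^M\sigma_a^{(t)}\,\mathbf 1\{\langle p_{A^\ell(\sigma^{(t)})},w\rangle>0\}\right|.$$
Test $\ell$ flags the buckets with $\widehat\Gamma^\ell_a\ge3\gamma/4$. If there are more than $M$ of them, it flags none.

3. **Measure.** Draw a fresh uniform $\sigma$, and let $\sigma^{a\pm}$ denote $\sigma$ with coordinate $a$ set to $\pm1$. If either test flagged $a=h(j)$, set
$$\widehat m(j,D_j)=v_x(A^1(\sigma^{a+}))-v_x(A^1(\sigma^{a-})).$$
Otherwise set $\widehat m(j,D_j)=0$.

**Definition 1.** The *H-Shapley estimate* is
$$\widehat\phi_x(i)=\sum_{D:\ i\in D\subseteq N_i}\omega(i,D)\,\widehat m(i,D).$$

All members of a bucket share one measurement. A batch therefore uses at most $6M$ evaluations. Including $p_{[d]}$, the total is at most $3\cdot2^bb^3M+1$, made in two rounds.

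For $q=2$, the maximum over $w$ is found by sorting, as for a Kolmogorov–Smirnov statistic. In general it ranges over at most $(M+1)^q$ dichotomies of the observed vectors.

## 4 Properties

### 4.1 Approximation of the Shapley value

Expectations are taken over $X$ and the randomness of the algorithm. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Theorem 1.** *Let the model be $\varepsilon$-local, and put $\bar\varepsilon=\max\{\varepsilon,\eta\}$.*

*(a) With $\gamma=c\kappa/R$, H-Shapley makes $O\big(2^bb^5q^3\log^3(bq/\eta)\big)$ evaluations in total, and*
$$\mathbb E|\widehat\phi_X(i)-\phi_X(i)|\le16\,\bar\varepsilon\qquad\text{for every }i.$$

*(b) With $\gamma=1/3$, it makes $O\big(2^bb^3(q\log q+\log(b/\eta))\big)$ evaluations in total, and the expected error of every feature is $O\big(b\,\bar\varepsilon\log(bq/\eta)\big)$.*

The error in part (a) depends on neither the graph, the number of labels, nor the feature alphabets. The bound for feature $i$ uses (1) only at the nodes of $N_i$.

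For $\varepsilon=0$, L-Shapley is exact [2]. We obtain the same conclusion at logarithmic cost.

**Theorem 2.** *There is a deterministic algorithm that makes at most $2^bb^3q\lceil\log_2d\rceil+1$ evaluations and, for every $0$-local model, returns all $d$ Shapley values exactly, almost surely.*

### 4.2 Lower bounds

**Theorem 3.** *Fix any graph and radius, and let $q=2$. Consider a randomized adaptive algorithm that makes at most $T$ evaluations.*

*(a) If its expected error is at most $\eta\ge0$ for every feature of every $0$-local model, then*
$$T\ge\log_3\big(\min\{d,1/\eta\}/32\big).$$

*(b) Suppose $\nu=\min\{d,\varepsilon^{-2}\}$ exceeds a universal constant, where $\varepsilon>0$. If the expected error is at most $\varepsilon/6400$ for every feature of every $\varepsilon$-local model, then $T=\Omega(\nu/\log\nu)$.*

Thus, for fixed $b$ and $d\ge\varepsilon^{-2}$, the cost jumps from polylogarithmic to nearly quadratic in $1/\varepsilon$ between two constant multiples of $\varepsilon$.

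### 4.3 Connections with related work

**Graph-based methods.** The closest work is [2]. Its second estimate, C-Shapley, is analyzed under (1) together with a further condition, and also has linear cost. GraphSHAP-IQ [12] uses the receptive fields of a graph neural network and is again linear in $d$. Uribarri and Matakos [17] show that exact computation on general games of bounded interaction order, at least two, needs at least $2d$ evaluations. Theorem 2 escapes that bound because posteriors on $q$ labels form a smaller class of games.

**Sampling-based and regression-based methods.** These methods apply without condition (1). SVARM [8] has mean squared error $O(\log d/(T-2d))$ per feature for bounded games. Leverage SHAP [13] and Regression MSR [19] have Euclidean guarantees at budgets that are at least linear in $d$. Their costs are polynomial in the inverse accuracy. Our screening step borrows the principle of reusing every mask for every coordinate [18].

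**Sparse recovery.** Jia et al. [6] and Lin et al. [9] exploit sparsity of the values, and Kang et al. [7] exploit sparsity of the Möbius transform. The last two obtain logarithmic dependence on $d$ by assuming sparsity. We are not aware of an earlier sublinear bound derived from condition (1).

**Tools.** Hashing to isolate large coordinates is standard in sketching [1]. The counting step in Lemma 1 adapts the entropy proof of Chang's inequality [5]. The telescoping argument in Lemma 2 is a version of the pinning lemma [11, 15]. We use Pinsker's inequality [3] throughout. For background on Shapley-based explanation, see [10].

## 5 Discussion

The condition that justifies L-Shapley also permits an approximation of the same order at a cost independent of $d$. This shows, too, that the condition is restrictive when there are few labels.

Theorem 1 is randomized, and its error constant is $16$ rather than $4$. It counts evaluations, while arithmetic and output remain at least linear in $d$. Like the theorem of [2], it assumes access to the true conditional probabilities. The constants in its cost are large, and we make no empirical claims. The best power of $\log(1/\varepsilon)$ for error $O(\varepsilon)$ lies between one and three, and we leave it open.

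## Appendix A: Proofs of the theorems

We write $\mathrm{TV}$ for half the $\ell_1$ distance, and $\mathrm{Hel}(p,r)=\|\sqrt p-\sqrt r\|_2$. If a vector $f\in\mathbb R^q$ is determined by $X_A$ and by independent randomness, then $\mathbb Ef(Y)=\mathbb E\langle p_A,f\rangle$. We use this repeatedly. In particular,
$$\mathbb E[1/p_A(Y)]\le q.$$

### A.1 Proof of Theorem 1

The evaluation counts follow from Section 3.2. Replacing $\varepsilon$ by $\bar\varepsilon$, we may assume $\tau\le\kappa\varepsilon$, and hence $q\tau\le c\varepsilon$. Until $c$ is fixed at the end of part (a), hidden constants do not depend on it.

#### The screening step

Let $\Gamma_a^\ell$ be defined like $\widehat\Gamma_a^\ell$, with an expectation over uniform $\sigma$ in place of the sample mean.

**Lemma 1.** *Fix $x$, $h$ and $\ell$. With probability at least $1-\tau$, test $\ell$ flags every nonempty bucket with $\Gamma^\ell_a>\gamma$.*

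*Proof.* Homogeneous halfspaces in $\mathbb R^q$ have VC dimension $q$. By Sauer's lemma [4, Chapter 13], they cut out at most $(s+1)^q$ subsets of any $s$ vectors.

Suppose that $s$ buckets have $\Gamma_a^\ell\ge\gamma/2$, with maximizers $w_a$. Put $Z_a=\mathbf 1\{\langle p_{A^\ell(\sigma)},w_a\rangle>0\}$. The vector $Z$ takes at most $(s+1)^q$ values. Each of the two conditional laws of $Z_a$ given $\sigma_a$ is at total variation distance at least $\gamma/4$ from their average. Pinsker's inequality and independence of the coordinates of $\sigma$ give
$$\frac{s\gamma^2}8\le\sum_aI(\sigma_a;Z_a)\le I(\sigma;Z)\le q\log(s+1).$$
Hence $s\le M$ when $C$ is large.

The Vapnik–Chervonenkis inequality [4, Theorem 12.5] states that for a class of events with shatter coefficient $\mathcal S(M)$, some empirical probability errs by more than $z$ with probability at most $8\mathcal S(M)e^{-Mz^2/32}$. Apply it with $z=\gamma/16$ to the $2n$ classes
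$$\big\{\{\sigma:\sigma_a=\pm1,\ \langle p_{A^\ell(\sigma)},w\rangle>0\}:w\in\mathbb R^q\big\}.$$
We obtain $|\widehat\Gamma_a^\ell-\Gamma_a^\ell|\le\gamma/4$ for all $a$, except with probability
$$16n(M+1)^qe^{-M\gamma^2/8192}\le\tau.$$
The last inequality holds for large $C$ because $\log n=O(R)$. On the good event, at most $M$ buckets pass the threshold, and they include all the required ones. ∎

#### Set-up for one pair

Fix a pair $(i,D_i)$ and its batch. We treat the two tests together by setting
$$(K,U,\delta)=\begin{cases}(\{i\},\ S_i\setminus D_i,\ \varepsilon)&\text{if }\ell=1,\\ (D_i,\ W,\ 2b\varepsilon)&\text{if }\ell=2.\end{cases}$$
In both cases $U\subseteq W$. Put $F=[d]\setminus(D_i\cup U)$ and $r=p_{U\cup F}=p_{[d]\setminus D_i}$. For every $V\subseteq F$,
$$I_a(X_K;X_V\mid X_U,Y)\le\delta,\qquad I_a(X_K;X_V\mid X_U)\le\delta.\tag{2}$$

For $\ell=1$ this is (1). For $\ell=2$, let $C_t=W\cup\{t'\in K:t'<t\}$ and write
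$$\log\frac{P(x_K\mid x_{W\cup V})}{P(x_K\mid x_W)}=\sum_{t\in K}\left[\log\frac{P(x_t\mid x_{C_t\cup V})}{P(x_t\mid x_{C_t\cap S_t})}-\log\frac{P(x_t\mid x_{C_t})}{P(x_t\mid x_{C_t\cap S_t})}\right].$$
The separation within a batch gives $V\cap S_t=\emptyset$. By (1), each logarithm on the right has expected absolute value at most $\varepsilon$. The same argument works with $y$ added to every conditioning. This proves (2).

Define
$$L=p_{U\cup K}/p_U,\qquad\lambda=\log L,\qquad g=\frac{L-1}{L+1}=\tanh(\lambda/2),$$
with $L=1$ where $p_U=0$. By Bayes' rule, the difference below equals the difference of the two logarithms that define the quantities in (2). Therefore
$$\mathbb E\left|\log\frac{p_{U\cup V\cup K}(Y)}{p_{U\cup V}(Y)}-\lambda(Y)\right|\le2\delta\qquad(V\subseteq F).\tag{3}$$

We also use two auxiliary laws for $(X_{U\cup F\cup K},Y)$:
$$Q(x,y)=P(x_{U\cup F},y)P(x_K\mid x_U),$$
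$$\widetilde P(x,y)=P(x_{U\cup F},y)P(x_K\mid x_U,y)=L(y)Q(x,y).$$
Since $(a-a')_+\le a|\log(a/a')|$, the bounds (2) imply, on these coordinates,
$$\mathrm{TV}(P,\widetilde P)\le\delta,\qquad\mathrm{TV}(P_X,Q_X)\le\delta.\tag{4}$$

For a fresh uniform $\sigma$, let $A^\pm=A^\ell(\sigma^{h(i)\pm})$ and $A^\circ=A^+\setminus K$. Then
$$U\subseteq A^-\subseteq A^\circ\subseteq U\cup F.$$
Write $p^+,p^-,p^\circ$ for the corresponding posteriors, and put
$$\rho=\|p^+-p^--g(p^++p^-)\|_1.$$
The coordinates of $p^+-p^-$ sum to zero, so
$$|\langle p^++p^-,g\rangle|\le\rho.\tag{5}$$

Below, $\mathbb E$ includes $h$ and $\sigma$, and $\mathbb E_Q$ is the same expectation with $Q$ in place of $P$. The symbol $\mathbb E_\sigma$ averages over $\sigma$ alone. The next lemma shows that the other members of the bucket of $i$ are harmless, however many there are.

**Lemma 2.** *We have $\mathbb E\|p^\circ-p^-\|_1\le\tau^2$ and $\mathbb E\rho\le8\delta+2\tau^2$. Moreover,*
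$$\mathbb E\left|\log\frac{p^+(Y)}{p^-(Y)}-\lambda(Y)\right|\le2\delta+\tau^2.$$

*Proof.* The sets $G_a=\bigcup\{K_j^\ell:j\ne i,\ h(j)=a\}$ are exchangeable and independent of $h(i)$. Let
$$\psi(t)=\mathbb E_h\,H(Y\mid X_{W\cup G_1\cup\dots\cup G_t}).$$
This sequence is nonincreasing and lies in $[0,\log q]$. Conditioning on the number of positive signs outside coordinate $h(i)$ gives
$$\mathbb E\,\mathrm{KL}(p^\circ\|p^-)=\sum_{t=0}^{n-1}\binom{n-1}t2^{1-n}\,[\psi(t)-\psi(t+1)]\le\frac{\log q}{\sqrt n}\le\frac{\tau^4}4.$$
By Pinsker's inequality, $\mathbb E\|p^\circ-p^-\|_1\le\tau^2/\sqrt2$.

For any probability vectors, $\log z\le z-1$ gives
$$\langle p,|\log(p/p')|\rangle\le\mathrm{KL}(p\|p')+\|p-p'\|_1.$$
Hence $\mathbb E|\log(p^\circ(Y)/p^-(Y))|\le\tau^2$. Combined with (3), this proves the last claim.

Finally,
$$\rho\le2\sum_y\frac{|p^+(y)-L(y)p^\circ(y)|}{1+L(y)}+2\|p^\circ-p^-\|_1.$$
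Fix $h$ and $\sigma$, and let $x$ range over the values of $X_{A^+}$. Then
$$P(x)\,[p^+(y)-L(y)p^\circ(y)]=[P(x,y)-\widetilde P(x,y)]+L(y)p^\circ(y)\,[Q(x)-P(x)].$$
Divide by $1+L(y)$ and sum the absolute values. By (4), the result is at most $4\delta$. This proves the bound on $\mathbb E\rho$. ∎

#### Consequences of a small test statistic

Let $\mathcal E_\ell=\{\Gamma^\ell_{h(i)}\le\gamma\}$. This event is determined by $h$ and $X_{U\cup F\cup K}$. On it, the probabilities over $\sigma$ that $p^+$ and $p^-$ lie in a given open halfspace differ by at most $\gamma$. Affine halfspaces are included, since $\langle p,\mathbf 1\rangle=1$.

Suppose that $\Psi$ maps the simplex into an interval of length $R'$, and that each set $\{\Psi>z\}$ is cut out by such a halfspace. Integrating over $z$ gives
$$|\mathbb E_\sigma[\Psi(p^+)-\Psi(p^-)]|\le\gamma R'\qquad\text{on }\mathcal E_\ell.\tag{6}$$
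This holds for every $x$. The function $\Psi$ may depend on the instance and the label, but not on $\sigma$.

**Lemma 3.** *For both tests, $\mathbb E[\mathrm{Hel}^2(p_{U\cup F\cup K},r)\,\mathbf 1_{\mathcal E_\ell}]=O(\delta)$.*

*Proof.* Let $\mathcal B$ be the event that $\langle p^+,g\rangle\le0$ or $\langle p^-,g\rangle>0$. On $\mathcal E_\ell$,
$$\tfrac13\ge\mathbb P_\sigma(\langle p^+,g\rangle>0)-\mathbb P_\sigma(\langle p^-,g\rangle>0)\ge1-2\,\mathbb P_\sigma(\mathcal B),$$
so $\mathbb P_\sigma(\mathcal B)\ge1/3$. On $\mathcal B$, inequality (5) gives $\langle p^+,g\rangle\le\rho$.

Put $\bar p=p_{U\cup F\cup K}$ and $\bar g=(\bar p-r)/(\bar p+r)$, with $0/0=0$. Then
$$\mathrm{Hel}^2(\bar p,r)\le\sum_y\frac{(\bar p(y)-r(y))^2}{\bar p(y)+r(y)}=2\langle\bar p,\bar g\rangle.$$
Since $\tanh(z/2)$ is $\frac12$-Lipschitz, (3) gives $\mathbb E|\bar g(Y)-g(Y)|\le\delta$. Both $g$ and $\mathcal B$ are determined by $h$, $\sigma$ and $X_{A^+}$. Therefore
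$$\mathbb E[\mathrm{Hel}^2(\bar p,r)\mathbf 1_{\mathcal E_\ell}]\le6\,\mathbb E[\bar g(Y)\mathbf 1_{\mathcal B}]\le6\delta+6\,\mathbb E[\langle p^+,g\rangle\mathbf 1_{\mathcal B}]\le6\delta+6\,\mathbb E\rho.$$
Lemma 2 completes the proof. ∎

In the next two lemmas, $\ell=1$ and $\gamma R=c\kappa$. Call a label $y$ *small* if $|\lambda(y)|\le\kappa$, and *large* otherwise. Define
$$\xi=\left|\log\frac{p^+(Y)+\tau}{p^-(Y)+\tau}-\lambda(Y)\right|.$$
Lemma 2 and $\log(1+\tau/p)\le\tau/p$ give
$$\mathbb E\xi\le2\varepsilon+\tau^2+2q\tau\le(2+O(c))\varepsilon.\tag{7}$$

**Lemma 4 (Large labels).** *We have*
$$\mathbb E[|\lambda(Y)|\,\mathbf 1\{Y\text{ large}\}\mathbf 1_{\mathcal E_1}]\le(2+O(c))\varepsilon,$$
$$\mathbb E_Q[|L(Y)-1|\,\mathbf 1\{Y\text{ large}\}\mathbf 1_{\mathcal E_1}]\le(5+O(c))\varepsilon.$$

*Proof.* Apply (6) to $\Psi(p)=\log(p(y)+\tau)$, whose range has length at most $R$. On $\mathcal E_1$, for every $y$,
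$$\left|\mathbb E_\sigma\log\frac{p^+(y)+\tau}{p^-(y)+\tau}\right|\le c\kappa.\tag{8}$$
For large $Y$, this gives $(1-c)|\lambda(Y)|\le\mathbb E_\sigma\xi$. The first claim follows from (7). For the second, we split the large labels by sign.

*Case 1: $\lambda(Y)>\kappa$.* The contribution is the $\widetilde P$-expectation of
$$(1-1/L(Y))\,\mathbf 1\{\lambda(Y)>\kappa\}\mathbf 1_{\mathcal E_1}.$$
This variable lies in $[0,1]$, so passing to $P$ costs at most $\varepsilon$. Since $1-1/L\le\lambda$, the first claim bounds the contribution by $(3+O(c))\varepsilon$.

*Case 2: $\lambda(Y)<-\kappa$.* Here $1-L(Y)\ge\kappa/2$. Put $z=\tau+(p^+-Lp^-)_+\mathbf 1\{L<1\}$, a vector with entries in $[0,2]$. On $\mathcal E_1$, inequality (8) and $\log t\le t-1$ give
$$-c\kappa\le\mathbb E_\sigma\frac{p^+(Y)-p^-(Y)}{p^-(Y)+\tau}\le L(Y)-1+\mathbb E_\sigma\frac{z(Y)}{p^-(Y)+\tau}.$$
So $(1-2c)(1-L(Y))$ is at most the last expectation.

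Under $Q$, the law of $Y$ given $X_{A^+}$ is $p^\circ$. Also, $(p^\circ,p^-)$ has the same law under $Q$ as under $P$. By Lemma 2,
$$\mathbb E_Q\frac{z(Y)}{p^-(Y)+\tau}\le\mathbb E_Q\|z\|_1+\frac2\tau\,\mathbb E\|p^\circ-p^-\|_1\le\mathbb E_Q\|(p^+-Lp^\circ)_+\|_1+q\tau+\tau^2+2\tau.$$
For fixed $h$ and $\sigma$, the remaining expectation equals
$$\sum_{x,y}\big(Q(x)p^+(y)-\widetilde P(x,y)\big)_+\le\mathrm{TV}(Q_X,P_X)+\mathrm{TV}(P,\widetilde P)\le2\varepsilon,$$
where $x$ again ranges over the values of $X_{A^+}$. This case therefore contributes at most $(2+O(c))\varepsilon$. ∎

**Lemma 5 (Small labels).** *We have*
$$\mathbb E[\lambda(Y)^2\,\mathbf 1\{Y\text{ small}\}\mathbf 1_{\mathcal E_1}]=O(\kappa q\varepsilon)=O(c\varepsilon/b).$$

*Proof.* Fix an outcome in $\mathcal E_1$ for which $Y=y$ is small, and put $t=g(y)^2$. For small $c$,
$$\lambda(y)^2/5\le t\le\kappa^2/4.$$
Suppose first that $t\ge\tau$. Let $\theta=16\kappa\le1/3$, and let $w$ be $g$ with its entries clipped to $[-\theta,\theta]$. Define
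$$\Psi(p)=\operatorname{arsinh}\frac{\theta\langle p,w\rangle}{t\,(p(y)+\tau)}.$$
Its superlevel sets are cut out by halfspaces, and $|\Psi|\le\operatorname{arsinh}(\tau^{-2})\le2R$. By (6),
$$\mathbb E_\sigma[\Psi(p^+)-\Psi(p^-)]\le4c\kappa\le\kappa.\tag{9}$$

We now bound this increment from below for each $\sigma$. Write
$$f^\pm=\langle p^\pm,w\rangle,\quad J=\langle p^++p^-,gw\rangle,\quad\bar\rho=\rho+\tau,\quad s=t(p^+(y)+\tau)/\theta.$$
We have $gw\ge0$ and $J\ge tp^+(y)$, so $s\le J/\theta+\theta\tau$. The definition of $\rho$, inequality (5), and the coordinatewise bound $|g-w|\le gw/\theta$ give
$$|f^+-f^--J|\le\theta\rho,\qquad|f^++f^-|\le\rho+J/\theta.$$
We claim that
$$\operatorname{arsinh}(f^+/s)-\operatorname{arsinh}(f^-/s)\ge\frac\theta4-\frac{2\theta\bar\rho}s.\tag{10}$$

*Case 1: $J\ge2\theta\bar\rho$.* Then $J/2\le f^+-f^-\le3J/2$, $|f^\pm|\le J/\theta$ and $s\le7J/(6\theta)$. Between $f^-$ and $f^+$, the derivative $(s^2+f^2)^{-1/2}$ of $\operatorname{arsinh}(f/s)$ is at least $\theta/(2J)$. So the left side of (10) is at least $\theta/4$.

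*Case 2: $J<2\theta\bar\rho$.* Then $s\le3\bar\rho$ and $f^+-f^-\ge-\theta\bar\rho$. The left side of (10) is at least $-\theta\bar\rho/s$. This suffices, since $\bar\rho/s\ge1/3$.

We have $\Psi(p^+)=\operatorname{arsinh}(f^+/s)$. Since $|\operatorname{arsinh}(az)-\operatorname{arsinh}z|\le|\log a|$ for $a>0$, we also have
$$|\Psi(p^-)-\operatorname{arsinh}(f^-/s)|\le\left|\log\frac{p^+(y)+\tau}{p^-(y)+\tau}\right|\le\kappa+\xi.$$
Combining this with (9) and (10) yields
$$2\kappa\le\mathbb E_\sigma\xi+\frac{512\kappa^2}t\,\mathbb E_\sigma\frac{\bar\rho}{p^+(y)+\tau}.$$
Multiply by $t/(2\kappa)$, and add $\tau$ to cover the case $t<\tau$. We obtain
$$t\le\tau+\kappa\,\mathbb E_\sigma\xi+256\kappa\,\mathbb E_\sigma\frac{\bar\rho}{p^+(y)+\tau}.$$
The variable $\bar\rho$ is determined by $h$, $\sigma$ and $X_{A^+}$. Hence
$$\mathbb E\frac{\bar\rho}{p^+(Y)+\tau}\le q\,\mathbb E\bar\rho=O(q\varepsilon).$$
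Taking expectations and using (7) completes the proof. ∎

#### Completing the proof

From now on, $U,F,L,\lambda,Q$ and $A^\pm$ refer to test 1. Let
$$m^*=m^*(i,D_i)=v_X(U\cup\{i\})-v_X(U)=\langle p_{[d]},\lambda\rangle.$$
If $N_i\setminus B=D_i$, then $B\cap S_i=U$. Applying (3) to each $B$ gives
$$\mathbb E\Big|\phi_X(i)-\sum_D\omega(i,D)\,m^*(i,D)\Big|\le2\varepsilon.\tag{11}$$

By Lemma 2, $v_X(A^+)-v_X(A^-)$ is within $2\varepsilon+\tau^2$ of $m^*$ in expectation. If the bucket of $i$ is not flagged, then either $\mathcal E_1\cap\mathcal E_2$ holds or a failure in Lemma 1 has occurred. Failures have conditional probability at most $2\tau$. Also $\mathbb E|m^*|\le2\log q$, because $\mathbb E|v_X(A)|=H(Y\mid X_A)$. Thus
$$\mathbb E|\widehat m(i,D_i)-m^*|\le(2+O(c))\varepsilon+\mathbb E[|m^*|\mathbf 1_{\mathcal E_1\cap\mathcal E_2}].\tag{12}$$

**Part (a).** Let $u=L-1$ on small labels and $u=0$ on large ones. On small labels, $|u|\le2|\lambda|\le2\kappa$ and $|u-\lambda|\le\lambda^2$. Split
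$$|m^*|\le\langle p_{[d]},|\lambda-u|\rangle+|\langle p_{[d]}-r,u\rangle|+|\langle r,u\rangle|.$$

By Lemmas 4 and 5, the first term contributes at most $(2+O(c))\varepsilon$ on $\mathcal E_1$.

For the second, use $|p-r|\le2\sqrt p\,|\sqrt p-\sqrt r|+(\sqrt p-\sqrt r)^2$ to get
$$|\langle p_{[d]}-r,u\rangle|\le2\,\mathrm{Hel}(p_{[d]},r)\,\langle p_{[d]},u^2\rangle^{1/2}+2\kappa\,\mathrm{Hel}^2(p_{[d]},r).$$
Apply Cauchy–Schwarz, Lemma 3 for test 2, and Lemma 5. The contribution on $\mathcal E_1\cap\mathcal E_2$ is
$$O\big(\sqrt{b\varepsilon}\,\sqrt{c\varepsilon/b}+\kappa b\varepsilon\big)=O(\sqrt c\,\varepsilon).$$

The third term is at most $2\kappa$. Both it and $\mathcal E_1$ are determined by $h$ and $X_{U\cup F\cup\{i\}}$, so passing to $Q$ costs at most $2\kappa\varepsilon$. Under $Q$, the conditional law of $Y$ is $r$. By Lemma 4,
$$\mathbb E_Q[|\langle r,u\rangle|\mathbf 1_{\mathcal E_1}]\le\mathbb E_Q|\langle r,L\rangle-1|+(5+O(c))\varepsilon.$$
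Since $Q(x)\langle r,L\rangle=\widetilde P(x)$, the first term on the right is $\|\widetilde P_X-Q_X\|_1$. By (4), it is at most $4\varepsilon$.

The three contributions total at most $(11+O(\sqrt c))\varepsilon$. Fix $c$ so small that the right side of (12) is at most $14\varepsilon$. Averaging over $D$ and adding (11) gives $16\varepsilon$.

**Part (b).** Let $\bar p=p_{U\cup F\cup\{i\}}$. By (3), $m^*$ is within $2\varepsilon$ in expectation of
$$\mathrm{KL}(p_{[d]}\|r)-\mathrm{KL}(p_{[d]}\|\bar p).$$
By Lemma 3 for both tests and the triangle inequality, $\mathrm{Hel}^2(p_{[d]},r)$ and $\mathrm{Hel}^2(p_{[d]},\bar p)$ each contribute $O(b\varepsilon)$ on $\mathcal E_1\cap\mathcal E_2$.

For all $z\ge0$,
$$z\log z-z+1=O\big((1+\log_+z)(\sqrt z-1)^2\big),$$
because the ratio of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Apply this with $z=p_{[d]}(y)/p_A(y)$. When $z\ge1$, we have $\log z\le R+\tau/p_A(y)$ and $p_A(y)(\sqrt z-1)^2\le p_{[d]}(y)$. Hence
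$$\mathrm{KL}(p_{[d]}\|p_A)=O\big(R\,\mathrm{Hel}^2(p_{[d]},p_A)+\tau\langle p_{[d]},1/p_A\rangle\big).$$
The last term has expectation at most $q\tau$. It follows that $\mathbb E[|m^*|\mathbf 1_{\mathcal E_1\cap\mathcal E_2}]=O(b\varepsilon R)$. Together with (11) and (12), this proves part (b). ∎

### A.2 Proof of Theorem 2

Fix a batch and subsets $K_j\subseteq D_j$. Put
$$W'=[d]\setminus\bigcup_jK_j,\qquad L_j=p_{W'\cup K_j}/p_{W'}.$$
The argument for (2) applies with $\delta=0$. Thus each $X_{K_j}$ is independent of all the other blocks jointly, given $X_{W'}$, and also given $(X_{W'},Y)$. By Bayes' rule, almost surely,
$$p_{W'\cup\bigcup_{j\in\mathcal J}K_j}=p_{W'}\prod_{j\in\mathcal J}L_j\qquad(\mathcal J\subseteq\mathcal C).\tag{13}$$

Sum the coordinates of (13) for $|\mathcal J|=1$ and $|\mathcal J|=2$. This shows that the constant vector $\mathbf 1$ and the vectors $L_j-\mathbf 1$ are pairwise orthogonal in $L^2(p_{W'})$. That space has dimension at most $q$. Hence at most $q-1$ of the numbers $\Delta_j=\langle p_{[d]},\log L_j\rangle$ are nonzero.

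Equation (13) also gives
$$v_x([d])-v_x\Big([d]\setminus\bigcup_{j\in\mathcal J}K_j\Big)=\sum_{j\in\mathcal J}\Delta_j.$$
In particular, $\Delta_j=\mathrm{KL}(p_{[d]}\|p_{[d]\setminus K_j})\ge0$. Once $p_{[d]}$ is known, any subset sum of the $\Delta_j$ costs one evaluation.

Query the total, and repeatedly halve every set whose sum is positive. Query one half and obtain the other by subtraction. This finds all the $\Delta_j$ with at most
$$1+(q-1)\lceil\log_2d\rceil\le q\lceil\log_2d\rceil$$
evaluations.

Run this search twice, with $K_j=D_j$ and with $K_j=D_j\setminus\{j\}$. The difference of the two outputs for $j$ is
$$v_x(([d]\setminus D_j)\cup\{j\})-v_x([d]\setminus D_j),$$
which equals $m^*(j,D_j)$ almost surely by (3). By (11), averaging over $D$ gives the Shapley value. There are at most $2^{b-1}b^3$ batches, which yields the stated count. ∎

### A.3 Proof of Theorem 3

Both constructions use $S_i=\{i\}$, so they apply to every graph and radius.

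**Part (a).** We may assume $\eta\le1/12$, since the bound is otherwise trivial. Let $X$ be uniform on $\{0,1\}^d$, and let $Y=X_j$ for a uniformly random hidden index $j$. For each $j$, the model is $0$-local and
$$\phi_X(i)=\mathbf 1\{i=j\}\log2.$$

Let $\mathcal Z=\{i:\widehat\phi_X(i)>\frac12\log2\}$. Markov's inequality gives $\mathbb P(j\notin\mathcal Z)\le3\eta$ and $\mathbb E|\mathcal Z|\le1+3\eta d$. With $z=4(1+3\eta d)$, it follows that
$$\mathbb P(j\in\mathcal Z,\ |\mathcal Z|\le z)\ge\tfrac12.$$

The instance and the algorithm's random seed are independent of $j$. Once they are fixed, there are at most $3^T$ possible sets $\mathcal Z$, since an evaluation has three possible answers. Hence
$$\frac12\le\frac{3^Tz}d\le\frac{16\cdot3^T}{\min\{d,1/\eta\}}.$$

**Part (b).** In this part let $n=\lfloor c_1\nu\rfloor$, for a small constant $c_1$, and let $\alpha^2=\varepsilon/(4\sqrt n)$. Then $\alpha^2n\le\sqrt{c_1}/4$.

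Choose a hidden vector $\theta\in\{\pm1\}^n$ uniformly. Let $Y$ be uniform on $\{\pm1\}$. Given $Y=y$, let $X_1,\dots,X_n\in\{\pm1\}$ be independent, with $P(x_j\mid y)\propto e^{\alpha\theta_jx_jy}$. The other features are constant, so they do not affect the first $n$ Shapley values. Put
$$Z_j=\theta_jX_j,\qquad s_A=\sum_{j\in A\cap[n]}Z_j,\qquad s=s_{[n]}.$$
Then $p_A(y)=e^{\alpha ys_A}/(2\cosh\alpha s_A)$, so an evaluation has at most $2n+1$ possible answers.

*The model is $\varepsilon$-local for each $\theta$.* The first quantity in (1) is zero. For the second,
$$\frac{P(X_j\mid X_V)}{P(X_j)}=1+Z_j\tanh(\alpha)\tanh(\alpha s_V).$$
Since $\mathbb Es_V^2\le n+\alpha^2n^2\le4n$, we get
$$I_a(X_j;X_V)\le2\alpha^2\,\mathbb E|s_V|\le4\alpha^2\sqrt n=\varepsilon.$$

*The Shapley values reveal $Z$.* We have
$$v_X(A)=\alpha s_A\tanh(\alpha s)-\log(2\cosh\alpha s_A).$$
By symmetry, $\phi_X(j)$ depends only on $s$ and $Z_j$.

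Suppose $\sqrt n\le s\le2\sqrt n$, $Z_i=1$ and $Z_j=-1$. Let $B\subseteq[n]\setminus\{i,j\}$ have uniformly distributed size and be uniform given its size. Subtracting the two Shapley formulas gives
$$\phi_X(i)-\phi_X(j)=\mathbb E_B[v_X(B\cup\{i\})-v_X(B\cup\{j\})]=2\alpha\tanh(\alpha s)-\mathbb E_B\int_{\alpha(s_B-1)}^{\alpha(s_B+1)}\tanh z\,dz.$$
Here $\mathbb E_Bs_B=s/2$ and $\mathbb E_Bs_B^2\le s^2+n\le5n$. Since $|\tanh z-z|\le z^2$, the difference equals $\alpha^2s+O(\alpha^3n)$. For small $c_1$, it is at least $\alpha^2\sqrt n/2=\varepsilon/8$.

*Counting.* The law of $Z$ does not depend on $\theta$. Because $\theta$ is uniform, $Z$ is independent of $X$. A vector with sum $s$ has probability
$$2^{-n}\cosh(\alpha s)/\cosh^n\alpha\ge2^{-n-1}.$$
By the central limit theorem, $\mathbb P(\sqrt n\le s\le2\sqrt n)\ge1/20$ for large $n$.

We can therefore fix an instance, a seed and a value $s$ in this range such that, for $Z$ uniform among the vectors with sum $s$,
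$$\mathbb E\sum_{j\le n}|\widehat\phi_X(j)-\phi_X(j)|\le\frac{n\varepsilon}{320}.$$
Round each estimate to the nearer of its two possible true values. An incorrect sign requires an error of at least $\varepsilon/16$, so the expected number of incorrect signs is at most $n/20$. Hence at least half of the vectors with sum $s$ lie within Hamming distance $n/10$ of one of at most $(2n+1)^T$ outputs.

By Stirling's formula, there are $\Omega(2^n/\sqrt n)$ vectors with sum $s$. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements. Therefore
$$T=\Omega(n/\log n)=\Omega(\nu/\log\nu).\qquad∎$$
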